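# A Short Proof of Boultzis's Theorem on Truthful Equilibria in Common Agency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boultzis (2020) shows that truthful equilibria of public common agency games are plausible, easy to calculate and efficient in four settings. These are lobbying games and market games without externalities in bids, lobbying games with small externalities and, for symmetric equilibria, symmetric quasi-concave lobbying games with negative externalities. I give a short, self-contained proof for all four settings. One deviation yields both plausibility and the equations used to calculate equilibria. One comparison of bids at a fixed action yields efficiency, with no need to verify a deep pockets condition. I make three points of the original statement precise: plausibility requires that a best response exist, the agent's outside option is a supremum, and the condition on ties applies to each principal separately. Examples show that each of these readings is necessary.

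## 1 Introduction

In a common agency game, several principals try to influence one agent through bids that depend on her action. The usual way to select an equilibrium is to require truthful bids, which keep each principal's utility constant across actions as far as feasibility allows. Bernheim and Whinston (1986) proposed this selection for quasi-linear utility. Dixit et al. (1997) carried it over to general utility, and Ko (2011) examined the role of budget constraints. In these papers no principal cares directly about what the others pay.

Boultzis (2020) removes this restriction. His main theorem, proposition 5 of that paper, concerns games in which the agent and each principal have opposite preferences over that principal's bid. It covers lobbying and market games without externalities, and lobbying games with small externalities. It also covers the symmetric equilibria of symmetric quasi-concave lobbying games with negative externalities. In these settings truthful equilibria are *valid*, which means three things. A principal who has a best response has a truthful one. Truthful equilibria can be calculated from the agent's outside options and a condition on ties. Finally, they are Pareto efficient.

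The original proof, which is the only one I know for the whole theorem, treats the three properties separately. The calculation result passes through an auxiliary constrained maximization problem. Efficiency passes through two intermediate conditions, conflict of interests and weak deep pockets, and each is verified for each type of externality.

Two observations make these detours unnecessary. First, a principal who bids truthfully relative to his best attainable utility never offers the agent more than her outside option. This gives plausibility and the outside option equations in a single chain of inequalities. Second, in the four settings, a change in bids that hurts neither the agent nor any principal who has room to improve his offer leaves everybody indifferent. These are exactly the players whose utility is bounded, at every action, by optimality and truthfulness. Efficiency then follows in a few lines.

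The tools are not new. Comparing a proposed improvement with the equilibrium bids at the same action goes back to Bernheim and Whinston (1986) and Dixit et al. (1997). Bidding on a single action is a standard deviation, which Boultzis uses for private common agency. From his proofs I also take the treatment of ties, the averaging over principals in symmetric games, and the choice of the principal whose bid rises most. He applies the last device to positive externalities, and it is familiar from the theory of diagonal dominance (see Moré, 1972). My contribution is the two observations above and the shorter proof that they allow.

Section 2 sets out the model and section 3 states the results. Section 4 compares the two proofs and explains three points in the wording of the theorem. Section 5 concludes. The proofs are in appendix A and use no result from the papers cited.

## 2 Model

The model and assumptions are those of Boultzis (2020), in more compact form.

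### 2.1 Setting

The agent is player $0$ and the principals are $i=1,\dots,n$. The index $j$ runs over all $n+1$ players. For $x\in\mathbb R^n$, write $\tilde x=\sum_i x_i$ and $\tilde x_{-i}=\tilde x-x_i$. For vectors, $w>z$ means $w\ge z$ and $w\ne z$.

***Agent.*** The agent picks an action $a$ from a set $A$. Her utility $u_0:A\times\mathbb R^n\to\mathbb R$ is continuous in the vector of bids and strictly monotone in each bid.

***Principals.*** The utility $u_i:A\times\mathbb R^n\to\mathbb R$ of principal $i$ is continuous in the vector of bids and strictly monotone in his own bid. His feasible bids at $a$ form a nonempty interval $[\underline b_i(a),\overline b_i(a)]\subseteq[b_{min},b_{max}]$. A *bidding function* $b_i(\cdot)$ assigns a feasible bid to every action. A pair $(a,x)$ is *feasible* if every $x_i$ is feasible at $a$.

***Timing.*** The principals announce their bidding functions simultaneously. The agent then picks an action in
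$$M(b)=\arg\max_{a\in A}u_0(a,b(a)).$$

A feasible pair *dominates* another if it gives all $n+1$ players at least as much utility and some player more. It is *efficient* if no feasible pair dominates it.

### 2.2 Equilibrium

Given $b_{-i}(\cdot)$, principal $i$ can *induce* $(a,t)$ if he has a bidding function $b_i'(\cdot)$ with $b_i'(a)=t$ and $a\in M(b_i',b_{-i})$.

**Definition 1.** *Best response*: The function $b_i(\cdot)$ is a best response to $b_{-i}(\cdot)$ if there is an $a^o\in M(b)$ such that no pair he can induce gives principal $i$ more than $u_i(a^o,b(a^o))$. I then say that $a^o$ *supports* it.

**Definition 2.** *Equilibrium*: The pair $(a^o,b(\cdot))$ is an equilibrium if every $b_i(\cdot)$ is a best response supported by $a^o$. It is *symmetric* if all the $b_i(\cdot)$ coincide, and *efficient* if $(a^o,b(a^o))$ is efficient.

Whenever a pair $(a^o,b(\cdot))$ is under discussion, I write $v_j=u_j(a^o,b(a^o))$.

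### 2.3 Truthful equilibrium

**Definition 3.** *Truthful response*: The truthful response of principal $i$ to $b_{-i}(\cdot)$, relative to a number $v$, assigns to each $a$ the feasible bid $t$ for which $u_i(a,t,b_{-i}(a))$ is closest to $v$.

By continuity and strict monotonicity, this bid exists and is unique. It solves $u_i=v$ when a feasible solution exists, and otherwise it is an endpoint of the feasible interval. Listing the cases gives definition 4 of Boultzis (2020).

**Definition 4.** *Truthful equilibrium*: An equilibrium is truthful if every $b_i(\cdot)$ is the truthful response to $b_{-i}(\cdot)$ relative to $v_i$.

### 2.4 Additional assumptions

**Assumption A.** *Opposing monotonicity.* One of the following holds.

**A1. Lobbying.** The function $u_0$ increases in every bid, each $u_i$ decreases in $b_i$, and $\underline b_i(a)=b_{min}$ for all $i$ and $a$.

**A2. Market.** The function $u_0$ decreases in every bid, each $u_i$ increases in $b_i$, and $\overline b_i(a)=b_{max}$ for all $i$ and $a$.

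**Assumption B.** *No externalities.* Each $u_i$ depends only on $a$ and $b_i$.

**Assumption C.** *Conflict of interests at $(a,x)$.* No feasible pair $(a,y)$ with the same action dominates $(a,x)$.

**Assumption D.** *Deep pockets.*

**D1. Weak**, at a truthful equilibrium $(a^o,b(\cdot))$. If a feasible pair $(a,y)$ dominates $(a^o,b(a^o))$, then $u_i(a,b(a))\le v_i$ for all $i$.

**D2. Strong.** Each $u_i$ has a minimum over the feasible pairs. It takes this value whenever principal $i$ makes the feasible bid that he likes least.

The last two assumptions concern *cumulative* games, in which $u_0=u_0(a,\tilde b)$ and $u_i=u_i(a,b_i,\tilde b_{-i})$. Both also require utilities that are differentiable in the vector of bids. Externalities are *negative* if every $u_i$ strictly decreases in $\tilde b_{-i}$, and *positive* if every $u_i$ strictly increases in it. Put $p_i=\partial u_i/\partial b_i$ and $q_i=\partial u_i/\partial\tilde b_{-i}$.

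**Assumption E.** *Small externalities.* Either externalities are negative and $|p_i|>|q_i|$, or they are positive and $|p_i|>(n-1)|q_i|$. The inequality holds for all $i$ at all feasible pairs.

**Assumption F.** *Symmetric negative externalities.* Externalities are negative. The principals have the same feasible intervals and the same utility function, which is quasi-concave in $(b_i,\tilde b_{-i})$.

The four settings of the theorem are:

- **S1:** lobbying monotonicity and no externalities;
- **S2:** market monotonicity and no externalities;
- **S3:** lobbying monotonicity and small externalities;
- **S4:** lobbying monotonicity and symmetric negative externalities.

***Normalization.*** Under A1, replace each bid $b_i$ by $b_i-b_{min}$. Under A2, replace it by $b_{max}-b_i$. Both changes preserve definitions 1–4 and assumptions B–D, and the first also preserves E and F. Hence, whenever assumption A holds, I take the feasible intervals to be $[0,c_i(a)]$, with $u_0$ strictly increasing in every bid and $u_i$ strictly decreasing in $b_i$. I call $c_i(a)$ the *cap*.

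If $b_i(\cdot)$ is truthful relative to $v$, then at every action
$$b_i(a)<c_i(a)\ \Longrightarrow\ u_i(a,b(a))\le v, \tag{T1}$$
$$b_i(a)>0\ \Longrightarrow\ u_i(a,b(a))\ge v. \tag{T2}$$
Otherwise a small change in the bid would bring his utility closer to $v$.

Assumptions B, E and F enter the argument only through the next statement.

**Proposition 1.** *Bids at a fixed action*

In any of the settings S1–S4, let $(a,x)$ and $(a,y)$ be feasible, with $x_1=\dots=x_n$ in S4. Suppose that moving from $x$ to $y$ hurts neither the agent nor any principal with $x_i<c_i(a)$. Then $u_j(a,y)=u_j(a,x)$ for every player $j$.

Proof: See appendix A.1.

## 3 Results

The first two results need only opposing monotonicity, so they allow arbitrary externalities.

**Proposition 2.** *Plausibility*

Under opposing monotonicity, a principal who has a best response to $b_{-i}(\cdot)$ has a truthful best response to it.

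Proof: See appendix A.2.

Define the agent's *outside option* against principal $i$ by
$$r_i=\sup_{a\in A}u_0(a,0,b_{-i}(a)).$$
In the original units, the zero bid is $b_{min}$ in a lobbying game and $b_{max}$ in a market game.

**Proposition 3.** *Calculation*

Assume opposing monotonicity, and consider the following conditions on $(a^o,b(\cdot))$:

**(i)** $a^o\in M(b)$;

**(ii)** $v_0=r_i$ for all $i$;

**(iii)** $u_i(a,b(a))\le v_i$ for all $i$ and all $a\in M(b)$.

**A.** Every equilibrium satisfies (i)–(iii).

**B.** If every $b_i(\cdot)$ is the truthful response to $b_{-i}(\cdot)$ relative to $v_i$ and (i)–(iii) hold, then $(a^o,b(\cdot))$ is a truthful equilibrium. Under strong deep pockets, (iii) may be omitted.

Proof: See appendices A.2 and A.3.

Conditions (i), (ii) and (iii) correspond to Boultzis's (Ai), (Aii) and (Bii). His (Bi) is the definition of $v_i$.

**Proposition 4.** *Efficiency*

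**A.** In S1–S3 every truthful equilibrium is efficient. In S4 every symmetric truthful equilibrium is efficient.

**B.** In any game, a truthful equilibrium with conflict of interests at every $(a,b(a))$ is efficient if and only if it satisfies weak deep pockets.

Proof: See appendix A.4.

The "if" half of part B is Boultzis's proposition 4. I include it for completeness, and part A does not rely on it. The main theorem now follows.

**Proposition 5.** *Validity (Boultzis, 2020)*

Every truthful equilibrium in S1–S3, and every symmetric truthful equilibrium in S4, is valid. That is, the conclusions of propositions 2 and 3 hold and the equilibrium is efficient. Moreover, it satisfies weak deep pockets, and there is conflict of interests at every $(a,b(a))$.

Proof: All four settings have opposing monotonicity, so propositions 2 and 3 apply. Proposition 4A gives efficiency, which makes weak deep pockets vacuously true. Proposition 1, with $x=b(a)$, gives conflict of interests. Q.E.D.

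## 4 Discussion

### 4.1 Comparison with the original proof

Proposition 4B shows why the original route to efficiency is long. Given conflict of interests, weak deep pockets is equivalent to efficiency, so the difficulty lies in verifying these two conditions. Boultzis does this in six arguments, two for each of B, E and F, with a further lemma for small negative externalities. The obstacle is a principal at his cap, who may earn more than $v_i$ at an action that is not chosen. Proposition 1 assumes nothing about such principals, so the obstacle does not arise. Both conditions become consequences of the proof.

For proposition 3, the original proof first characterizes all equilibria by constrained maximization problems, using a bidding function built from the agent's indifference curves. The converse direction uses another lemma and an auxiliary truthful response. Proposition 2 has its own proof, divided according to whether the agent changes her action when the principal becomes truthful. Appendices A.2 and A.3 need none of these constructions. In particular, A.2 shows that the agent's original action always remains optimal.

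### 4.2 The wording of the theorem

My statements differ from the printed ones at three points. In each case the literal statement is false, and my version covers what the original proof assumes or uses. All three examples below belong to S1 and have bids in $[0,1]$.

**Example 1.** The original proposition 2 says that the best response set always contains a truthful response, but its proof starts from a given best response. There may be none. Let $n=1$, $A=(0,1)$, $u_0=b_1$ and $u_1=a-b_1$. With zero bids the principal can induce utilities arbitrarily close to $1$, but he can never obtain $1$.

**Example 2.** The original (Aii) writes $r_i$ as a maximum, and it agrees with (ii) whenever that maximum exists. Let $n=1$, $A=(0,1]$, $u_0=b_1-a$ and $u_1=2a-b_1$. By proposition 3B, $a^o=1$ and $b_1(a)=\max\{0,2a-1\}$ form a truthful equilibrium. Here the supremum $r_1=0$ is not attained.

**Example 3.** Read as a vector inequality, the original (Bii) excludes only those $a\in M(b)$ that benefit some principal and hurt none. The last step of the original proof uses (iii) instead, and the weaker reading does not suffice. Let $A=\{0,1\}$ and
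$$u_0=b_1+b_2-a,\qquad u_1=2a-b_1,\qquad u_2=-a-b_2.$$
Take $a^o=0$, $b_1(a)=a$ and $b_2(a)=0$. These functions are truthful relative to $v_1=v_2=0$. Both actions give the agent $0=r_1=r_2$, so (i) and (ii) hold. Action $1$ gives the principals $(1,-1)$, so the weaker condition holds too. Yet principal 1 can induce action $1$ and earn $1$, so the pair is not an equilibrium. By proposition 3A, condition (iii) is necessary, and imposing it loses no equilibrium.

## 5 Conclusions

In the four settings of Boultzis (2020), the validity of truthful equilibria (symmetric ones in S4) rests on a bound on the agent's utility and a comparison of bids at one action. Only the comparison depends on the form of the externalities. To extend the theorem to another class of games with opposing monotonicity, it is therefore enough to establish the conclusion of proposition 1 for that class. I have not treated private common agency, which Boultzis studies as a separate variation of the model.

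## A Appendix

Bids are normalized as in section 2.4, except in the proof of proposition 4B, where no normalization is needed.

### A.1 Proof of proposition 1

Let $d=y-x$, and let $k$ be a principal with the largest $d_k$. If $d_k\le0$, then $y\le x$. Since the agent is not hurt, $y=x$ and we are done. So assume $d_k>0$. Then $x_k<y_k\le c_k(a)$, so by hypothesis principal $k$ is not hurt.

**No externalities.** Principal $k$ bids more, so he is hurt, a contradiction.

**Small externalities.** Since the agent is not hurt, $\tilde d\ge0$. Together with the choice of $k$, this gives
$$-d_k\le\tilde d_{-k}\le(n-1)d_k.$$
Hence $q_k\tilde d_{-k}$ is at most $|q_k|d_k$ under negative externalities, and at most $(n-1)|q_k|d_k$ under positive ones. The segment from $x$ to $y$ is feasible, so in both cases assumption E gives $q_k\tilde d_{-k}<|p_k|d_k=-p_kd_k$ at each of its points. The derivative of $u_k$ along the segment, $p_kd_k+q_k\tilde d_{-k}$, is therefore negative throughout. Again principal $k$ is hurt, a contradiction.

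**Symmetric negative externalities.** Since $x_k$ is below the cap, symmetry implies that every $x_i$ is. Thus no player is hurt, and it remains to show that none gains.

Let $f$ be the principals' common utility at $a$, and let $z=\frac{\tilde x}{n}(1,n-1)$ be the common value of $(x_i,\tilde x_{-i})$. The points $z_i=(y_i,\tilde y_{-i})$ lie in the convex set $K=\{w:f(w)\ge f(z)\}$. Their mean is $\frac{\tilde y}{n}(1,n-1)\ge z$.

If the agent gains, this mean is $>z$. If principal $i$ gains, continuity lets us raise the first coordinate of $z_i$ slightly without leaving $K$, and the mean is then $>z$. Either way $K$ contains a point $>z$. This is impossible, because $f$ strictly decreases in both arguments. Q.E.D.

### A.2 Proof of propositions 2 and 3A

Fix $i$ and $b_{-i}(\cdot)$, and abbreviate
$$U(a,t)=u_0(a,t,b_{-i}(a)),\qquad W(a,t)=u_i(a,t,b_{-i}(a)).$$
Let $b_i(\cdot)$ be a best response supported by $a^o$. Let $T(\cdot)$ be the truthful response relative to $v_i=W(a^o,b_i(a^o))$, so that $T(a^o)=b_i(a^o)$.

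I claim that $U(a,T(a))\le r_i$ for every $a$. If this fails at $a$, then $T(a)>0$, and by continuity $U(a,t)>r_i$ for some $t\in(0,T(a))$. By bidding $t$ at $a$ and zero elsewhere, principal $i$ induces $(a,t)$. By (T2) he obtains $W(a,t)>W(a,T(a))\ge v_i$, which contradicts the best response property.

The claim and the inequality $b_i(\cdot)\ge0$ give
$$\sup_a U(a,T(a))\ \le\ r_i\ \le\ \sup_a U(a,b_i(a))\ =\ v_0\ =\ U(a^o,T(a^o)).$$
The last term is at most the first, so all terms are equal. Thus $a^o$ remains optimal for the agent under $T(\cdot)$, and it still gives principal $i$ the utility $v_i$. Hence $T(\cdot)$ is a best response, which proves proposition 2.

In an equilibrium the chain holds for every $i$, which gives (ii). Condition (i) is part of the definition of equilibrium. Condition (iii) holds because a principal can induce $(a,b_i(a))$, for any $a\in M(b)$, by keeping his bidding function. Q.E.D.

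### A.3 Proof of proposition 3B

Keep the notation $U,W$, and suppose that principal $i$ induces $(a,t)$ with $b_i'(\cdot)$. By (ii) and (i),
$$U(a,t)=\sup_{a'}U(a',b_i'(a'))\ \ge\ r_i\ =\ v_0\ \ge\ U(a,b_i(a)).$$
Therefore $t\ge b_i(a)$. If $t=b_i(a)$, the chain shows that $a\in M(b)$, and (iii) gives $W(a,t)\le v_i$. If $t>b_i(a)$, then $b_i(a)$ is below the cap, and (T1) gives $W(a,t)<W(a,b_i(a))\le v_i$. So no deviation is profitable.

Under strong deep pockets, a principal at his cap has his minimum utility, which is at most $v_i$. A principal below his cap has at most $v_i$ by (T1). Hence (iii) holds automatically. Q.E.D.

### A.4 Proof of proposition 4

**Part A.** Let $(a,y)$ be feasible, with $u_j(a,y)\ge v_j$ for every player $j$. Put $x=b(a)$, which has equal coordinates in S4. The optimality of $a^o$ and (T1) give
$$u_j(a,x)\le v_j\le u_j(a,y)$$
for the agent and for every principal below his cap at $x$. By proposition 1, $u_j(a,x)=u_j(a,y)$ for all players. In particular, the agent gets exactly $v_0$ at both pairs, so $a\in M(b)$. Condition (iii) of proposition 3A now gives $u_i(a,y)=u_i(a,x)\le v_i$ for every principal. Thus nobody gains at $(a,y)$.

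**Part B.** An efficient equilibrium satisfies D1 vacuously. The converse is Boultzis's argument. Suppose that D1 holds and that $(a,y)$ dominates the equilibrium outcome. By D1 and the optimality of $a^o$, every player $j$ gets at most $v_j$ at $(a,b(a))$. Then $(a,y)$ dominates $(a,b(a))$, contrary to conflict of interests. Q.E.D.
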